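# What Interest Can Buy in Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic TD(λ) lets its user declare an *interest* in each state, as a way of asking for accuracy there. In this paper we ask what the declaration controls. Without bootstrapping, more interest in a state never increases its asymptotic error. With bootstrapping, interests behave like prices in an exchange economy. Under state aggregation, the interest-weighted signed errors sum to zero. We show that the errors at any number of states can approximate any continuous function of their interests that obeys this one law. Nevertheless, a good interest function always exists. For every problem and all linear features, some interest brings the largest error to at most $\sqrt H$ times the smallest possible, up to any tolerance. Here $H$ is the bootstrapping horizon, equal to $(1-\gamma\lambda)/(1-\gamma)$ for constant $\gamma$ and $\lambda$. The factor is sharp and does not depend on the number of states or features. If the interest may not depend on the rewards, then the worst-case factor is of order $\sqrt{nH}$ for $n$ features. Finding an interest that attains the factor $\sqrt H$ is PPAD-complete, even for episodes of four steps.

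**Keywords:** temporal-difference learning, emphasis, interest, function approximation, equilibrium

## 1. Interest in Temporal-Difference Learning

A learner with fewer parameters than states must be wrong somewhere, and its user may have a view about where. For example, a robot predicting its remaining battery life needs accuracy far from its charger and can tolerate error close to it. In supervised learning such a preference is easy to honor, because giving an example more weight reduces its error. Temporal-difference (TD) learning is different in that its targets are themselves estimates. Changing the weight of one state moves the targets of others, and these changes can come back to the first.

Sutton, Mahmood, and White (2016) made the user's preference part of TD learning. Their emphatic TD(λ) takes an *interest function* and passes each state's interest on to the states from which it bootstraps. The resulting *emphasis* makes the expected update stable, on-policy or off. Yu (2015, 2016) proved convergence and allowed the interest to be zero at some states. Hallak, Tamar, Munos, and Mannor (2016) bounded the error of the solution in weighted Euclidean norms. Gu, Ghiassian, and Sutton (2019) named varying the interest as a direction for research, and Klissarov et al. (2022) adapted it by meta-gradients. To our knowledge, no one has asked how the solution can depend on the interest, or how good the best interest is.

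The weighting of states has long been known to matter. The on-policy weighting gives a mean-square guarantee (Tsitsiklis & Van Roy 1997), whereas others can give arbitrarily bad solutions (Kolter 2011). Van Roy (2006) obtained better performance bounds for state aggregation from a self-consistent weighting, and Kumar, Gupta, and Levine (2020) adapted the weighting to reduce value error. Guarantees that hold at *every* state are scarcer. The classical ones restrict the approximator to aggregation or averaging and lose a factor of order $1/(1-\gamma)$ (Gordon 1995, Tsitsiklis & Van Roy 1996). For general features and a given weighting, the factor depends on the conditioning of the problem and can be arbitrarily large (Amortila, Jiang & Szepesvári 2023). For regression, where there is no bootstrapping, the value of *choosing* the weighting is understood. Weights that depend on the targets recover the best uniform approximation (Lawson 1961), and weights that depend only on the $n$ features lose a factor of order $\sqrt n$ (Lattimore, Szepesvári & Weisz 2020).

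In this paper we work out what choosing the interest can do in the presence of bootstrapping. Our main result is that, given any parameter vector, some interest makes the squared error at every state essentially no larger than that vector's squared errors summed along the chain of bootstrapping. This gives the factor $\sqrt H$ for arbitrary linear features, with a weighting under which learning is stable. Our methods come from the theory of market equilibrium, with interests as prices and errors as excess demands.

We begin with the case of no bootstrapping, and then give a two-state problem in which interest has the opposite of its intended effect. Turning to the general case, we derive two laws that the errors obey and show that the response to interest is otherwise arbitrary. We then prove the main result, show by examples that it is sharp, and determine the complexity of finding the interest it promises.

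## 2. Monotonicity of Interest without Bootstrapping

Consider a finite Markov decision process with $N$ states, a target policy $\pi$ with value vector $\mathbf v_\pi$, and a behavior policy $\mu$ with stationary distribution $d_\mu>0$. Values are approximated by $\Phi\theta$, where the $N\times n$ matrix $\Phi$ has rows $\phi(s)^\top$ and linearly independent columns. The *error vector* is
$$\mathbf e(\theta)\doteq\Phi\theta-\mathbf v_\pi .$$
Squares, products, and inequalities of vectors are componentwise. For weights $\mathbf w\ge\mathbf 0$ we write $\langle\mathbf x,\mathbf y\rangle_{\mathbf w}\doteq\sum_s w(s)x(s)y(s)$ and $\|\mathbf x\|_{\mathbf w}^2\doteq\langle\mathbf x,\mathbf x\rangle_{\mathbf w}$.

An interest function $i\ge0$ affects the asymptotic solution only through the vector $\mathbf p$ with components
$$p(s)\doteq d_\mu(s)\,i(s).$$
Every nonnegative $\mathbf p$ arises in this way, so we also call $\mathbf p$ the interest. Its scale does not affect the solution, and we usually take it to lie in the simplex $\Delta_N$ of probability vectors. We denote the solution by $\theta_{\mathbf p}$ and its error by $\mathbf e_{\mathbf p}$. The user's objective is the mean square value error, $\|\mathbf e(\theta)\|_{\mathbf p}^2$.

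At $\lambda=1$ the solution is the minimizer of this objective, and interest has three properties that one might take for granted.

First, it is best to declare one's true interest.

Second, interest acts monotonically. Adding the inequalities $\mathbf p^\top\mathbf e_{\mathbf p}^2\le\mathbf p^\top\mathbf e_{\mathbf q}^2$ and $\mathbf q^\top\mathbf e_{\mathbf q}^2\le\mathbf q^\top\mathbf e_{\mathbf p}^2$ gives
$$(\mathbf q-\mathbf p)^\top(\mathbf e_{\mathbf q}^2-\mathbf e_{\mathbf p}^2)\le0 ,$$
so raising the interest in one state cannot increase its squared error.

Third, interest is expressive. Whatever accuracy some $\theta$ achieves, some interest matches it at all states, up to any tolerance. This classical fact is a special case of Theorem 2 below. It is the only one of the three properties that survives bootstrapping, and it survives in a modified form.

## 3. Non-monotonicity of Interest in Emphatic TD(0)

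The standard example of instability is a transition from a state valued at $\theta$ to one valued at $2\theta$. Suppose we run it backward. Each episode starts in a state valued at $2\theta$, moves with reward 1 to a state valued at $\theta$, and then terminates with reward 0. Training is on-policy, there is no discounting, and $\lambda=0$. The true values are 1 and 0.

Let the interests in the two states be $x$ and $1-x$. The first state passes its interest to the second, so their emphases are $x$ and $1$. The TD errors are $1-\theta$ and $-\theta$, and the expected update vanishes when $2x(1-\theta)-\theta=0$. Thus
$$\theta=\frac{2x}{2x+1},\qquad \mathbf e=\left(\frac{2x-1}{2x+1},\ \frac{2x}{2x+1}\right)^{\!\top}.$$
With equal interests the errors are $(0,\tfrac12)$. At $x=\tfrac34$ they are $(\tfrac15,\tfrac35)$, and at $x=1$ they are $(\tfrac13,\tfrac23)$. A user who prefers the first state, and says so, obtains worse estimates of *both* states than one who declares no preference.

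## 4. The General Case

We now allow state-dependent discounting $\gamma(s)\in[0,1]$ and bootstrapping $\lambda(s)\in[0,1]$, with diagonal matrices $\Gamma$ and $\Lambda$. Let $\mathbf P_\pi$ be the transition matrix under $\pi$. We assume that $\mathbf I-\mathbf P_\pi\Gamma$ is invertible, that the chain under $\mu$ is irreducible, and that $\mu$ can take every action that $\pi$ can. The values are $\mathbf v_\pi=(\mathbf I-\mathbf P_\pi\Gamma)^{-1}\mathbf r_\pi$, where $\mathbf r_\pi$ holds the expected rewards.

Any vector is the value vector for some rewards, so in examples we specify the values directly. An episodic problem is obtained by setting $\gamma=0$ at the start states and returning to a random one of them after each episode.

With $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, emphatic TD(λ) is
$$
\begin{aligned}
F_t&\doteq\rho_{t-1}\gamma_tF_{t-1}+i(S_t), & M_t&\doteq\lambda_t\,i(S_t)+(1-\lambda_t)F_t,\\
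\mathbf z_t&\doteq\rho_t(\gamma_t\lambda_t\mathbf z_{t-1}+M_t\phi_t), &
\theta_{t+1}&\doteq\theta_t+\alpha_t\big(R_{t+1}+\gamma_{t+1}\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t\big)\mathbf z_t ,
\end{aligned}
$$
where $\gamma_t$, $\lambda_t$, and $\phi_t$ are evaluated at $S_t$. Its analysis uses the matrix
$$\mathbf P^\lambda\doteq(\mathbf I-\mathbf P_\pi\Gamma\Lambda)^{-1}\mathbf P_\pi\Gamma(\mathbf I-\Lambda),$$
whose entries are the probabilities that one state's return ends by bootstrapping from another. This matrix is nonnegative, its row sums are at most one, and $\mathbf I-\mathbf P^\lambda$ is invertible. Define
$$\mathbf G\doteq(\mathbf I-\mathbf P^\lambda)^{-1}=\sum_{k\ge0}(\mathbf P^\lambda)^k,\qquad H\doteq\max_s\,[\mathbf G\mathbf 1]_s .$$
We call $H$ the *bootstrapping horizon*. It is the largest expected length of a chain of states, each bootstrapping from the next. For constant $\gamma$ and $\lambda$ it is $(1-\gamma\lambda)/(1-\gamma)$. For undiscounted episodes with $\lambda=0$ it is the largest expected time to termination.

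We use two published facts. Sutton et al. (2016, Section 6) showed that the expected update is $\mathbf b-\mathbf A\theta$, where
$$\mathbf A\theta-\mathbf b=\Phi^\top\mathbf M(\mathbf I-\mathbf P^\lambda)\,\mathbf e(\theta),\qquad \mathbf M\doteq\operatorname{diag}(\mathbf m),\qquad \mathbf m^\top\doteq\mathbf p^\top\mathbf G .\tag{1}$$
Yu (2015; see Yu 2016, Section 2) showed that $\mathbf A$ is positive definite exactly when the feature vectors of the states with $m(s)>0$ span $\mathbb R^n$. In that case the algorithm converges with probability one to $\theta_{\mathbf p}\doteq\mathbf A^{-1}\mathbf b$, given rewards of bounded variance and step sizes such as $\alpha_t=1/(t+1)$. We call such a $\mathbf p$ *admissible*. Every strictly positive $\mathbf p$ is admissible.

Let $\boldsymbol\delta\doteq(\mathbf I-\mathbf P^\lambda)\mathbf e_{\mathbf p}$. By (1), the solution is characterized by
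$$\langle\Phi\mathbf w,\boldsymbol\delta\rangle_{\mathbf m}=0\qquad\text{for all }\mathbf w\in\mathbb R^n.\tag{2}$$
Two laws follow from this.

For the first, suppose that the features can represent a constant, as they can with a bias feature or state aggregation. Then $\mathbf m^\top\boldsymbol\delta=0$. Because $\mathbf m^\top(\mathbf I-\mathbf P^\lambda)=\mathbf p^\top$, we obtain the *balance law*
$$\mathbf p^\top\mathbf e_{\mathbf p}=0 .\tag{3}$$
The telescoping behind (3) is familiar in off-policy evaluation (e.g., Uehara, Huang & Jiang 2020). It explains why a state holding all the interest is valued exactly in the example of Sutton and Barto (2018, Section 9.11).

The second law needs no assumption on the features. For any $\mathbf p\ge\mathbf 0$ and any vector $\mathbf x$, Jensen's inequality gives
$$\|\mathbf P^\lambda\mathbf x\|_{\mathbf m}^2\le\mathbf m^\top\mathbf P^\lambda\mathbf x^2=\|\mathbf x\|_{\mathbf m}^2-\|\mathbf x\|_{\mathbf p}^2 .$$
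Writing $\mathbf P^\lambda\mathbf x=\mathbf x-(\mathbf I-\mathbf P^\lambda)\mathbf x$ and expanding the square, we get
$$\|\mathbf x\|_{\mathbf p}^2+\|(\mathbf I-\mathbf P^\lambda)\mathbf x\|_{\mathbf m}^2\le2\langle\mathbf x,(\mathbf I-\mathbf P^\lambda)\mathbf x\rangle_{\mathbf m}.\tag{4}$$
Now let $\mathbf e^\circ\doteq\mathbf e(\theta^\circ)$ be the error of any parameter vector. The difference $\mathbf e_{\mathbf p}-\mathbf e^\circ$ is in the span of the features, so by (4) and (2),
$$\|\mathbf e_{\mathbf p}\|_{\mathbf p}^2+\|\boldsymbol\delta\|_{\mathbf m}^2\le2\langle\mathbf e_{\mathbf p},\boldsymbol\delta\rangle_{\mathbf m}=2\langle\mathbf e^\circ,\boldsymbol\delta\rangle_{\mathbf m}\le\|\mathbf e^\circ\|_{\mathbf m}^2+\|\boldsymbol\delta\|_{\mathbf m}^2 .$$
Cancelling the common term gives the *budget law*
$$\mathbf p^\top\mathbf e_{\mathbf p}^2\le\mathbf p^\top\mathbf G(\mathbf e^\circ)^2 .\tag{5}$$

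The Jensen step is due to Hallak et al. (2016). For $\lambda=0$, constant $\gamma$, and unit interest, their Corollary 1 gives (5) with an extra factor, at least $1/(1-\gamma^2)$, on the right. Removing that factor is what will make our bounds sharp.

## 5. Arbitrariness of the Response to Interest

Equation (3) has the form of Walras's law, which says that the excess demands in a market have total value zero at any prices. Sonnenschein (1973), Mantel (1974), and Debreu (1974) showed that excess demand obeys essentially no other law. We now show the same for emphatic TD(λ). The budget law limits the size of the errors relative to the quality of the features, but we will see that it does not limit how they vary with the interest.

For vectors $\mathbf a>\mathbf 0$ and $\mathbf u$ in $\mathbb R^k$, define a function on $\Delta_k$ by
$$\mathbf y_{\mathbf a,\mathbf u}(\mathbf p)\doteq\frac{\mathbf u^\top\mathbf p}{\mathbf a^\top\mathbf p}\,\mathbf a-\mathbf u .$$
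This is the excess demand of a consumer who owns $\mathbf u$ and wants goods in the fixed proportions $\mathbf a$. Unlike an ordinary endowment, our $\mathbf u$ may have negative components. The finite sums of such functions therefore form a linear space $\mathcal V$.

The first step is to realize any member $\sum_l\mathbf y_{\mathbf a_l,\mathbf u_l}$ of $\mathcal V$ as the errors of an on-policy problem with two-step episodes. There are $k$ start states, each with its own parameter. For each $l$ there are two second states, $(l,+)$ and $(l,-)$, with values $+B$ and $-B$ and a shared parameter $\theta_l$. Start state $j$ moves to $(l,\pm)$ with probability
$$\frac{a_l(j)\pm\tau u_l(j)}{2Z}.$$
Here $\tau>0$ is small enough that these numbers are positive, and $Z>\max_j\sum_la_l(j)$. The remaining probability goes to one more second state, which has its own parameter. All second states have the same $\gamma>0$ and $\lambda<1$, and we write $\beta\doteq\gamma(1-\lambda)$. Then $\mathbf P^\lambda$ agrees with $\beta\mathbf P_\pi$ in the rows of the start states and is zero in the other rows.

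Put interest $\mathbf p>\mathbf 0$ on the start states and none elsewhere. Every state then has positive emphasis, and
$$m(l,\pm)=\frac{\beta}{2Z}(\mathbf a_l\pm\tau\mathbf u_l)^\top\mathbf p .$$
Applying (2) to each parameter shows that the extra state has no error, that $\theta_l=B\tau\,\mathbf u_l^\top\mathbf p/\mathbf a_l^\top\mathbf p$, and that $\delta(j)=0$. Hence
$$e_{\mathbf p}(j)=[\mathbf P^\lambda\mathbf e_{\mathbf p}]_j=\frac\beta Z\sum_l\big(a_l(j)\theta_l-B\tau u_l(j)\big)=\frac{\beta B\tau}{Z}\sum_l[\mathbf y_{\mathbf a_l,\mathbf u_l}(\mathbf p)]_j .$$
Choosing $B\doteq Z/(\beta\tau)$ completes the realization.

The second step is to identify the uniform closure $\overline{\mathcal V}$. For a function $\mathbf w:\Delta_k\to\mathbb R^k$, let
$$\mathcal N[\mathbf w]\doteq\mathbf w-(\mathbf p^\top\mathbf w)\mathbf 1 .$$
The result always satisfies the balance law, and $\mathcal N[\mathbf w]=\mathbf w$ if $\mathbf w$ already does.

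Take $\mathbf u$ to be the $j$th unit vector and $\mathbf a=\mathbf 1-t\mathbf c$, for any $\mathbf c\in\mathbb R^k$ and small $t$. Then $\mathbf y_{\mathbf a,\mathbf u}$ is a power series in $t$, uniformly convergent on $\Delta_k$. Each of its coefficients lies in $\overline{\mathcal V}$, as we see inductively by subtracting the lower terms, dividing by $t^d$, and letting $t\to0$. For $d\ge1$ the coefficient of $t^d$ is
$$p(j)(\mathbf c^\top\mathbf p)^{d-1}\big((\mathbf c^\top\mathbf p)\mathbf 1-\mathbf c\big)=-\tfrac1d\,\mathcal N\big[p(j)\nabla(\mathbf c^\top\mathbf p)^d\big].$$
The $d$th powers of linear forms span the homogeneous polynomials of degree $d$. Thus
$$\mathcal N[p(j)\nabla h]\in\overline{\mathcal V}\qquad\text{for every }j\text{ and every polynomial }h.\tag{6}$$

Now let $\mathbf f$ be continuous with $\mathbf p^\top\mathbf f(\mathbf p)=0$. Approximate it uniformly by a polynomial map and apply $\mathcal N$, which at most doubles the distance from $\mathbf f$. Multiplying monomials by powers of $\mathbf 1^\top\mathbf p$ makes the result homogeneous without changing it on $\Delta_k$. Call this map $\mathbf w$.

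The homogeneous polynomial $\mathbf p^\top\mathbf w(\mathbf p)$ vanishes on $\Delta_k$, and hence everywhere. Taking its gradient gives $\mathbf w+\sum_jp(j)\nabla w_j=\mathbf 0$. Therefore, by (6),
$$\mathbf w=\mathcal N[\mathbf w]=-\sum_j\mathcal N[p(j)\nabla w_j]\in\overline{\mathcal V}.$$
It follows that $\mathbf f\in\overline{\mathcal V}$, which completes the proof of our first theorem.

**Theorem 1 (Arbitrary response to interest).** *Let $\mathbf f:\Delta_k\to\mathbb R^k$ be continuous with $\mathbf p^\top\mathbf f(\mathbf p)=0$, and let $\zeta>0$. There is an on-policy problem with state aggregation, two-step episodes, and $k$ start states such that, for every strictly positive interest $\mathbf p\in\Delta_k$ on the start states,*
$$|e_{\mathbf p}(j)-f_j(\mathbf p)|\le\zeta,\qquad j=1,\dots,k .$$
*Within episodes, $\gamma$ may be any number in $(0,1]$ and $\lambda$ any number in $[0,1)$.*

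By (3), the condition on $\mathbf f$ is also necessary. The zero interest at the second states is inessential. Their emphases are bounded away from zero, so a small interest there changes the errors uniformly little.

When interest is assigned to regions, even the balance law imposes nothing. Group $2k$ start states into $k$ pairs, let $\bar{\mathbf p}\in\Delta_k$ hold the pairs' total interests, and let $g_1,\dots,g_k$ be any nonnegative continuous functions of $\bar{\mathbf p}$. Apply Theorem 1 to $\mathcal N[\mathbf w]$, where $\mathbf w$ equals $\pm\sqrt{g_j}$ on the two states of pair $j$. If each pair shares its interest equally, then $\mathbf p^\top\mathbf w=0$, and the mean square error in region $j$ is $g_j(\bar{\mathbf p})$ up to any tolerance.

For example, take $g_j=\bar p(j)/\|\bar{\mathbf p}\|_2$. A user whose true interest in the regions is $\mathbf q$, and who declares $\bar{\mathbf p}$, suffers the error $\mathbf q^\top\bar{\mathbf p}/\|\bar{\mathbf p}\|_2$. By the Cauchy–Schwarz inequality this is *largest* at $\bar{\mathbf p}=\mathbf q$. On this one problem, for every $\mathbf q$, the truth is the worst declaration over regions, up to the tolerance.

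## 6. Accuracy of Emphatic TD(λ) under the Best Interest

Markets have equilibria even though their excess demands are arbitrary, and the same reasoning produces a good interest function. The budget law bounds the errors on average under $\mathbf p$. A fixed-point argument turns this into a bound at every state.

We need the following standard fact (Gale 1955). If $\mathbf y:\Delta_N\to\mathbb R^N$ is continuous and $\mathbf q^\top\mathbf y(\mathbf q)\le0$ for all $\mathbf q$, then $\mathbf y(\mathbf q)\le\mathbf 0$ for some $\mathbf q$. To see this, let $\mathbf g\doteq\max(\mathbf y,\mathbf 0)$ and consider the map used by Nash (1951),
$$T(\mathbf q)\doteq\frac{\mathbf q+\mathbf g(\mathbf q)}{1+\mathbf 1^\top\mathbf g(\mathbf q)} .$$
We have $\mathbf g=(\mathbf 1^\top\mathbf g)\mathbf q+(1+\mathbf 1^\top\mathbf g)(T(\mathbf q)-\mathbf q)$. Taking the inner product with $\mathbf y$ gives
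$$\|\mathbf g\|_2^2\le(1+\|\mathbf y\|_1)^2\,\|T(\mathbf q)-\mathbf q\|_\infty .\tag{7}$$
By Brouwer's theorem $T$ has a fixed point, and there $\mathbf g=\mathbf 0$.

Fix any $\theta^\circ$, and let $\mathbf c\doteq\mathbf G(\mathbf e^\circ)^2$ and $\bar c\doteq\max_sc(s)$. To keep the interest strictly positive, choose $\eta\in(0,\tfrac12]$ and associate with each $\mathbf q\in\Delta_N$ the interest
$$\mathbf p\doteq(1-\eta)\mathbf q+\tfrac\eta N\mathbf 1 .$$
Then $\mathbf A$ is invertible for every $\mathbf q$, so $\mathbf e_{\mathbf p}$ is continuous in $\mathbf q$. The budget law gives
$$(1-\eta)\,\mathbf q^\top(\mathbf e_{\mathbf p}^2-\mathbf c)\le\tfrac\eta N\mathbf 1^\top(\mathbf c-\mathbf e_{\mathbf p}^2)\le\eta\bar c .$$
The fact above therefore applies to
$$\mathbf y(\mathbf q)\doteq\mathbf e_{\mathbf p}^2-\mathbf c-2\eta\bar c\,\mathbf 1,\tag{8}$$
and yields an interest with $\mathbf e_{\mathbf p}^2\le\mathbf c+2\eta\bar c\,\mathbf 1$. In particular, we may take $\theta^\circ$ to attain the best uniform error,
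$$\varepsilon_*\doteq\min_\theta\|\mathbf e(\theta)\|_\infty ,$$
in which case $\mathbf c\le H\varepsilon_*^2\mathbf 1$.

The balance law, when it holds, can be used in the same way. By (3), the Cauchy–Schwarz inequality, and (5),
$$(1-\eta)\,|\mathbf q^\top\mathbf e_{\mathbf p}|=\tfrac\eta N|\mathbf 1^\top\mathbf e_{\mathbf p}|\le\sqrt{\eta\cdot\tfrac\eta N\mathbf 1^\top\mathbf e_{\mathbf p}^2}\le\sqrt{\eta\bar c}.$$
So the fact also applies to $\mathbf y\doteq\pm\mathbf e_{\mathbf p}-2\sqrt{\eta\bar c}\,\mathbf 1$, with either sign. Because $\eta$ can be as small as we like, we have established our main result.

**Theorem 2 (Accuracy under the best interest).** *Consider any problem satisfying the assumptions of Section 4, and any $\zeta>0$.*

*(a) For every $\theta^\circ$, there is a strictly positive interest function such that*
$$e_{\mathbf p}(s)^2\le\sum_{s'}[\mathbf G]_{ss'}\big(\phi(s')^\top\theta^\circ-v_\pi(s')\big)^2+\zeta\qquad\text{at every state }s.$$

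*(b) There is a strictly positive interest function such that*
$$\|\mathbf e_{\mathbf p}\|_\infty^2\le H\varepsilon_*^2+\zeta .\tag{9}$$

*(c) If the features can represent a constant, then there is a strictly positive interest function with $\Phi\theta_{\mathbf p}\le\mathbf v_\pi+\zeta\mathbf 1$, and another with $\Phi\theta_{\mathbf p}\ge\mathbf v_\pi-\zeta\mathbf 1$.*

Part (a) says that, under the right interest, approximation errors accumulate along a bootstrapping chain no faster than independent noise would: their squares add. At $\lambda=1$ we have $\mathbf G=\mathbf I$ and recover the third property of Section 2. Part (c) says that interest alone can make the solution pessimistic everywhere, or optimistic everywhere.

There is also a simple sufficient condition for (9). If an admissible interest lies entirely on the states where its own error is largest in magnitude, then (5) gives (9) with $\zeta=0$.

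## 7. Worst-Case Examples

In this section we show that the factor $\sqrt H$ cannot be reduced, and we determine the cost of choosing the interest without knowing the rewards. All of the examples have $\lambda=0$.

Our first example is an undiscounted episode that passes through states $t=0,\dots,H-1$ in order, where $H=h^2$ for an integer $h\ge2$. Let $u_0,\dots,u_H$ be the sequence
$$h,\ h-1,\ \dots,\ 1,\ 0,\ 1,\ 0,\ \dots,\ 1,\ 0 .$$
It ends at zero because $H-h$ is even. There is a single feature, $\phi(t)\doteq u_{t+1}$, and the values are $v_\pi(t)\doteq u_{t+1}-u_t=\pm1$. Then $\varepsilon_*=1$, because $\theta=0$ achieves this error and the last state's feature is zero.

By (1), the scalars $A$ and $b$ are linear in the interest, say $A=\sum_tp(t)a_t$ and $b=\sum_tp(t)b_t$. By (4), $a_t\ge0$. At $\theta=1$ the error at state $t$ is $u_t$, so (1) gives
$$a_t-b_t=\sum_{j=t}^{H-1}u_{j+1}(u_j-u_{j+1})=\tfrac12\sum_{j=t}^{H-1}(u_j^2-u_{j+1}^2-1)=\tfrac12\big(u_t^2-(H-t)\big)\le0 .\tag{10}$$
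The inequality holds because $(h-t)^2\le h^2-t$ for $t\le h$, and $u_t\le1$ afterward. Thus $\theta_{\mathbf p}=b/A\ge1$ for every admissible interest, and
$$e_{\mathbf p}(0)=(h-1)\theta_{\mathbf p}+1\ge\sqrt H .$$

Nearly the same happens with a constant discount rate $\gamma\ge\tfrac34$, for which $H=1/(1-\gamma)$. Let $h\doteq\lfloor\sqrt H\rfloor-1$, and take states $0,\dots,h$. The target policy moves from $s\ge1$ to $s-1$, and from 0 to 1. The behavior policy also has an action that jumps to a random state. Let $\phi(s)\doteq|s-1|$, and let the value be $+1$ at state 0 and $-1$ elsewhere. Again $\varepsilon_*=1$, and at $\theta=1$ the error at $s$ is $s$. Summing along the path from $s$,
$$a_s-b_s\le\sum_{j=0}^{s-1}j\Big(1+\frac jH\Big)-\frac{\gamma^{s+1}}{1-\gamma^2}\le\frac{s^2}2-\frac{H-s-1}2\le0 ,$$
where we used $(s+1)^2\le H$ and $\gamma^{s+1}\ge1-(s+1)/H$. Hence $\theta_{\mathbf p}\ge1$ and $e_{\mathbf p}(h)\ge h>\sqrt H-2$.

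Could a weighting other than an emphasis do better? The stability proof for emphatic TD rests on definiteness of the *key matrix*, here $\mathbf M(\mathbf I-\gamma\mathbf P_\pi)$, and this property alone forces a loss of order $\sqrt H$. Consider two alternating states with values $(1,-1)$, so that $\varepsilon_*\le1$. Let $\gamma\ge\tfrac34$ and $\sigma\doteq\sqrt{1-\gamma^2}$, and take the feature $(1+2\sigma,\,1-2\sigma)$. The weighting $(1+\nu,\,1-\nu)$ has a positive semi-definite key matrix exactly when $|\nu|\le\sigma$. Its TD fixed point then satisfies
$$0<\frac1\theta=2\sigma+\frac{1-\gamma}{1+\gamma}\cdot\frac{1+2\sigma\nu}{2\sigma+\nu}\le4\sigma .$$
The two errors average to $\theta$, so one of them is at least $1/(4\sigma)\ge\sqrt H/6$.

Finally, suppose that one interest must serve for all rewards. By the theorem of Kiefer and Wolfowitz (1960), there is a $\mathbf p\in\Delta_N$, depending only on $\Phi$, such that $\|\Phi\mathbf w\|_\infty\le\sqrt n\,\|\Phi\mathbf w\|_{\mathbf p}$ for all $\mathbf w$. It is admissible because $\mathbf m\ge\mathbf p$. We use it as Lattimore et al. (2020) do for regression. If $\mathbf e^\circ$ attains $\varepsilon_*$, then the budget law gives
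$$\|\mathbf e_{\mathbf p}\|_\infty\le\varepsilon_*+\sqrt n\,\|\mathbf e_{\mathbf p}-\mathbf e^\circ\|_{\mathbf p}\le\big(1+\sqrt n+\sqrt{nH}\big)\varepsilon_* .$$

To see that the two square roots must multiply, take one copy of our first example for each $\mathbf x\in\{\pm1\}^n$. Give state $(\mathbf x,t)$ the feature vector $\phi(t)\mathbf x$ and the value $\chi(\mathbf x)v_\pi(t)$, with signs $\chi(\mathbf x)$ to be chosen after the interest. For all signs, $\varepsilon_*=1$. By (10), any admissible interest gives
$$\mathbf A=\sum_{\mathbf x}a(\mathbf x)\,\mathbf x\mathbf x^\top,\qquad\mathbf b=\sum_{\mathbf x}\chi(\mathbf x)\,b(\mathbf x)\,\mathbf x,\qquad b(\mathbf x)\ge a(\mathbf x)\ge0,$$
where $a(\mathbf x)$ and $b(\mathbf x)$ do not depend on the signs. For $\mathbf y$ uniform on $\{\pm1\}^n$, Khinchin's inequality states that $\mathbb E|\mathbf y^\top\mathbf w|\ge\|\mathbf w\|_2/\sqrt2$ (Szarek 1976). Therefore
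$$\mathbb E\sum_{\mathbf x}b(\mathbf x)\,|\mathbf y^\top\mathbf A^{-1}\mathbf x|\ge\sum_{\mathbf x}a(\mathbf x)\frac{\mathbf x^\top\mathbf A^{-1}\mathbf x}{\sqrt{2n}}=\sqrt{n/2}.$$
Fix a $\mathbf y$ for which the sum is at least this large, and let $\chi(\mathbf x)$ be the sign of $\mathbf y^\top\mathbf A^{-1}\mathbf x$, breaking ties arbitrarily. Then $\mathbf y^\top\theta_{\mathbf p}\ge\sqrt{n/2}$. The estimate at state $(\mathbf y,0)$ is thus at least $(\sqrt H-1)\sqrt{n/2}$, whereas its value is $\pm1$.

We collect these results in a theorem.

**Theorem 3 (Sharpness).**

*(a) For every perfect square $H\ge4$, there is an on-policy problem with one feature in which every admissible interest has $\|\mathbf e_{\mathbf p}\|_\infty\ge\sqrt H\,\varepsilon_*>0$.*

*(b) For every constant $\gamma\in[\tfrac34,1)$ and $\lambda=0$, there is a problem in which every admissible interest loses a factor of at least $\sqrt H-2$. There is another in which every weighting with a positive semi-definite key matrix loses a factor of at least $\sqrt H/6$.*

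*(c) Some admissible interest depending only on $\Phi$ loses a factor of at most $1+\sqrt n+\sqrt{nH}$ for all rewards. For every $n$ and every perfect square $H\ge4$, there are dynamics and features for which every admissible interest loses a factor of at least $(\sqrt H-1)\sqrt{n/2}-1$ for some rewards.*

## 8. Complexity of Choosing the Interest

Without bootstrapping, choosing the weights is a convex problem. Our proof of Theorem 2 used Brouwer's theorem instead, and we now show that this reflects a real difficulty. Define the *interest problem* as follows: given rational $\mathbf P^\lambda$, $\Phi$, $\mathbf v_\pi$, and $\zeta>0$, find a strictly positive rational $\mathbf p$ satisfying (9).

We use two known results about the complexity class PPAD. First, suppose that a map of the simplex to itself is computable in polynomial time and has a Lipschitz constant at most exponential in a polynomial of the input size. Then finding a point that it moves by less than a given rational amount is in PPAD (Etessami & Yannakakis 2010, Section 2). Second, given a rational matrix $\mathbf C\in[0,1/k]^{k\times k}$ and a rational $\xi\in(0,1]$, it is PPAD-hard to find $\mathbf x\in\Delta_k$ with
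$$[\mathbf C\mathbf x]_j\le\mathbf x^\top\mathbf C\mathbf x+\xi\qquad\text{for all }j.\tag{11}$$
This is the symmetric form of the two-player Nash problem, with payoffs rescaled (Chen, Deng & Teng 2009; see Papadimitriou 2007 for the symmetrization).

For membership in PPAD, compute $\varepsilon_*$ by linear programming. Use (8) with $\mathbf c$ replaced by its upper bound $H\varepsilon_*^2\mathbf 1$, and choose $\eta$ so that $2\eta\bar c\le\zeta/2$. By (4),
$$\mathbf w^\top\mathbf A\mathbf w\ge\tfrac{\eta}{2N}\|\Phi\mathbf w\|_2^2 .$$
Hence $\|\mathbf A^{-1}\|$, $\|\mathbf y\|_1$, and the Lipschitz constant of $T$ all have bounds with polynomially many bits. By (7), a point that $T$ moves by a suitably small amount, also of polynomially many bits, has $\mathbf y\le(\zeta/2)\mathbf 1$. Such a point solves the interest problem.

For hardness, we embed the game in the first example of Section 7, with $H=4$. Let
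$$\eta\doteq\frac{\xi}{300k},\qquad\mathbf K\doteq\eta\mathbf C+\frac{\eta^2}k\mathbf I .$$
An episode starts in a state $j\in\{1,\dots,k\}$ and moves to one of $2k$ states $(l,\pm)$, with probability $\frac1{2k}\mp\frac12K_{jl}$. It then moves to a state $c$, then to a state $d$, and ends. There is no discounting, and $\lambda=0$. The parameters are a vector $\mathbf w\in\mathbb R^k$ and a scalar $\theta_0$, which we write as $1+t$. The values and estimates, and the quantities that follow from them, are:

| State | Value | Estimate | Error | $\delta$ |
|---|---|---|---|---|
| $j$ | $-1$ | $\theta_0+\eta[\mathbf C\mathbf w]_j$ | $2+t+\eta[\mathbf C\mathbf w]_j$ | $1+t+[(\eta\mathbf C+\mathbf K)\mathbf w]_j$ |
| $(l,\pm)$ | $-1$ | $\pm w_l$ | $1\pm w_l$ | $1-t\pm w_l$ |
| $c$ | $+1$ | $\theta_0$ | $t$ | $t-1$ |
| $d$ | $-1$ | $0$ | $1$ | $1$ |

Here $H=4$ and $\varepsilon_*=1$. Suppose that $\mathbf p$ solves the interest problem with $\zeta\doteq\eta^4$, so that $\|\mathbf e_{\mathbf p}\|_\infty\le2+\eta^4$. Rescale $\mathbf p$ so that its restriction to the start states is a probability vector $\mathbf x$. We will show that $\mathbf x$ satisfies (11).

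Let $\omega$ be the total interest in $c$ and the states $(l,\pm)$. The emphases are
$$m(j)=x_j,\qquad m(l,\pm)=\tfrac1{2k}\mp\tfrac12[\mathbf K^\top\mathbf x]_l+p(l,\pm),\qquad m(c)=1+\omega .$$
With $y\doteq\frac12\mathbf x^\top(\eta\mathbf C+\mathbf K)\mathbf w$, equation (2) for $\theta_0$ reads
$$2(t+y)=\omega(1-t).\tag{12}$$
For $w_l$, after multiplication by $k$, it reads
$$
\begin{aligned}
w_l-\eta^2x_l={}&-t\big(2k\eta[\mathbf C^\top\mathbf x]_l+\eta^2x_l\big)-k\eta\sum_jx_jC_{jl}[(\eta\mathbf C+\mathbf K)\mathbf w]_j\\
&-k\big(p(l,+)-p(l,-)\big)(1-t)-k\big(p(l,+)+p(l,-)\big)w_l .
\end{aligned}\tag{13}
$$

We first show that little interest can lie on the intermediate states. Let $W\doteq\|\mathbf w\|_\infty$ and $r\doteq\eta^4+2\eta W$. The errors at the states $(l,\pm)$ show that $W\le2$, and so $r\le\frac12$. We have $\|(\eta\mathbf C+\mathbf K)\mathbf w\|_\infty\le3\eta W$, and thus $|y|\le r$. The error at any start state gives $t\le r$. Equation (12), in the form $(2+\omega)t=\omega-2y$, gives $t\ge-r$. Using (12) once more,
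$$0\le\omega\le8r\qquad\text{and}\qquad t\ge-y .$$

Next we show that $\mathbf w$ is nearly proportional to $\mathbf x$. The first two terms on the right of (13) are at most $3\eta r$ and $\frac32\eta r$ in magnitude. The last two together are at most $\frac72k\omega\le28kr$. Hence
$$\|\mathbf w-\eta^2\mathbf x\|_\infty\le29kr .$$
In particular, $W\le\eta^2+29k(\eta^4+2\eta W)$. Because $k\eta\le1/300$, this implies $W\le2\eta^2$. It follows that $r\le5\eta^3$ and $\|\mathbf w-\eta^2\mathbf x\|_\infty\le145k\eta^3$.

Finally, $y=\eta\,\mathbf x^\top\mathbf C\mathbf w+\frac{\eta^2}{2k}\mathbf x^\top\mathbf w$, so the bound on the error at start state $j$ gives
$$\eta^4\ge t+\eta[\mathbf C\mathbf w]_j\ge\eta[\mathbf C\mathbf w]_j-y\ge\eta^3\big([\mathbf C\mathbf x]_j-\mathbf x^\top\mathbf C\mathbf x\big)-290k\eta^4-\eta^4 .$$
Therefore $[\mathbf C\mathbf x]_j-\mathbf x^\top\mathbf C\mathbf x\le(290k+2)\eta\le\xi$, which is (11). The construction takes polynomial time, so we have proved our last theorem.

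**Theorem 4 (Complexity of choosing the interest).** *The interest problem is PPAD-complete. It remains so for on-policy problems with $\lambda=0$ and undiscounted episodes of four steps.*

## 9. Conclusions and Future Work

We have shown that, once there is bootstrapping, the interest given to emphatic TD(λ) should be distinguished from the interest in the user's objective. Setting the two equal can be the worst choice, and the response of the errors to the declared interest can take any shape consistent with the balance law. Interest is nonetheless expressive enough to secure accuracy at all states at once. The price is a factor of $\sqrt H$ if the interest may depend on the rewards, and of order $\sqrt{nH}$ if it may not.

These results concern the asymptotic solution. They say nothing about variance, and the interest of Theorem 2 is defined in terms of errors that a learner does not observe directly. For methods that adapt the interest, Theorem 2 gives a standard that can always be met. Theorem 4 says that no polynomial-time method always meets it, even given the model, unless Nash equilibria can be found in polynomial time.

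Two questions seem especially worth pursuing. First, our hardness proof applies only very near the factor $\sqrt H$. We do not know whether an interest within a constant multiple of that factor can be found efficiently, or learned from a single trajectory. Second, our lower bounds use $\lambda=0$. For constant $\lambda>0$, the randomness of the bootstrapping time may make the Jensen step loose, and the exact factor as a function of both $\gamma$ and $\lambda$ remains to be found.
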